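\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Linear error bounds without convexity for Bayesian optimal experimental design with derivative-informed surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the error caused by a surrogate forward map in Bayesian optimal experimental design based on the Laplace approximation. Go and Chen bounded the errors of the maximum a posteriori (MAP) point and of the optimality criteria linearly in the errors of the surrogate and its Jacobian. Their bound concerns one datum. It assumes that the exact and surrogate MAP points are already close, that the two objectives satisfy a joint nondegeneracy inequality, and that a projection error is small. We remove these three assumptions for almost every prior mean, for all twice continuously differentiable forward maps obeying mild growth bounds. We also prove that the linear rate holds for the expectation over the data, which is the quantity that the design optimizes. There is no logarithmic loss, although the best constant for a single datum may have infinite expectation. The constants are uniform over all surrogates. Under a Gaussian perturbation of size $\sigma$ of the prior mean, they exceed $\tau$ with probability $O(1/(\sigma\tau))$ on bounded sets, independently of the parameter dimension. Examples show that this tail is sharp and that the exceptional prior means cannot be dispensed with. Under a tangential cone condition with an arbitrary constant, the averaged bound holds for every prior mean.
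\end{abstract}

\maketitle

\section{Introduction}

Bayesian optimal experimental design (OED) selects measurements by the information that they are expected to give about an unknown parameter. For models governed by partial differential equations, that information is often measured through a Laplace approximation of the posterior \cite{APSG,WCG}. One then needs a maximum a posteriori (MAP) point and the eigenvalues of a Gauss--Newton Hessian for every simulated datum and every candidate design. Go and Chen \cite{GC} made this affordable by replacing the forward map with a derivative-informed neural operator (DINO) \cite{DINO}.

Their error analysis rests on the estimate
\begin{equation}\label{eq:GC}
|\eta^*-\hat\eta|\le c_1\eps_1+c_2\eps_2+c_3\eps_3
\end{equation}
for the exact and surrogate MAP points \cite[Theorem 1]{GC}. Here $\eps_1$ and $\eps_2$ bound the errors of the surrogate and of its Jacobian (their Assumption A2). Three more hypotheses are used:
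(1) the two MAP points lie within a common radius of Taylor expansion;
(2) the sum of the two Hessians and the two Taylor remainders, applied to $\eta^*-\hat\eta$, has norm at least $c_h|\eta^*-\hat\eta|$ (Assumption A1);
(3) the exact MAP point is within $\eps_3$ of the reduced subspace (Assumption A3).
The constants $c_i$ are proportional to $1/c_h$, which depends on both the datum and the surrogate.

Two difficulties remain. First, A1 can fail when there are distant local minima, as noted in \cite[Remark 1]{GC}. Second, the design objective is an expectation over the data. As the datum varies, the MAP point can jump between local minima. Near such a jump the constant in any bound of the form \eqref{eq:GC}, if valid for all surrogates, is not integrable.

\textbf{Contributions.}
We prove that hypotheses (1)--(3) are unnecessary for almost every prior mean. Moreover, for almost every prior mean $b$ there is a finite number $\bar\Theta(b)$ such that
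\begin{equation}\label{eq:intro}
\bE_y|\eta^*(y)-\hat\eta(y)|\le\bar\Theta(b)\,(\eps_1+\eps_2)
\end{equation}
for all surrogates and all error levels at once (Theorem \ref{thm:map}). The forward map need not be injective, and the objectives may have any number of local minima. We bound the distribution of $\bar\Theta(b)$ independently of the parameter dimension, which may be infinite, and we allow inexact minimization of the surrogate objective. Theorem \ref{thm:fixed} gives a condition, compatible with multiple minima, under which \eqref{eq:intro} holds at a prescribed prior mean. Theorems \ref{thm:eig} and \ref{thm:crit} transfer the linear rate to the eigenvalues, the expected optimality criteria, and the selected design. Finally, we show that the tail bound is sharp, that \eqref{eq:intro} fails in $L^q$ for every $q>1$, and that at an exceptional prior mean even the expected criteria need not converge.

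\textbf{Related work.}
Later error bounds for optimization with derivative-informed surrogates control the distance between solutions under strong convexity; see \cite[Proposition 2.2]{Yao} and \cite{Gong}. The analysis in \cite{Burman} starts from a local stability estimate for the inverse problem. Without such hypotheses, compactness gives subsequential stability of Tikhonov minimizers, but no rate \cite{EKN}. Christof and Hafemeyer \cite{CH} showed that every non-affine, weakly continuous forward map has nonunique and unstable minimizers for some datum and prior mean. The exact expected information gain is stable without convexity \cite{DHR}, but it does not involve the MAP point. Proposition \ref{prop:exception} shows that the Laplace criteria behave differently.

It is classical that generic perturbations make minimizers nondegenerate \cite{SR}. In finite dimensions, almost sure finiteness of the constant for a \emph{single} datum follows from Alexandrov's theorem; compare \cite{BDL}. The closest quantitative result known to us is that of Suggala and Netrapalli \cite{SN} in online learning. They show that a fixed Lipschitz change of a nonconvex objective moves the minimizer by a linear amount, on average over an exponential random tilt, with a factor quadratic in the dimension or in an effective dimension. Theorem \ref{thm:map}(iii) is an analogue of their estimate. In \eqref{eq:intro}, by contrast, the prior mean is frozen, only the finitely many data are averaged, and the constant serves all surrogates. Our proof uses Gaussian smoothing of a value function, as in \cite{ALST}. It also uses a maximal inequality for the Ornstein--Uhlenbeck semigroup in place of the Hardy--Littlewood inequality, as in \cite{ABT,Sha}.

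Section \ref{sec:problem} states the problem. Section \ref{sec:analysis} contains the error analysis, Section \ref{sec:sharp} the examples, and Section \ref{sec:conclusion} the conclusion.

\section{Problem statement}\label{sec:problem}

\subsection{Bayesian inverse problem}

Let $(X,\|\cdot\|)$ be a separable Banach space, and let $\mu$ be a centered Gaussian measure on $X$ with Cameron--Martin space $(H,\langle\cdot,\cdot\rangle)$. We write $|\cdot|$ for the norm of $H$ and for the Euclidean norm. Derivatives carry operator norms. The prior with mean $b\in X$ is the law of $b+\zeta_0$, where $\zeta_0\sim\mu$. A nominal prior mean can be placed at the origin by translation.

For a design with $k$ sensors, let $G:X\to\bR^k$ be the parameter-to-observable map, multiplied by the inverse square root of the noise covariance. The datum is
\[
y=G(b+\zeta_0)+z,\qquad z\sim\mathcal N(0,I_k)\text{ independent of }\zeta_0,
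\]
and $\pi_b$ denotes its density. For $\eta\in H$ set
\[
F(\eta)=G(b+\eta),\qquad L(\eta)=\tfrac12|y-F(\eta)|^2+\tfrac12|\eta|^2,\qquad V(b,y)=\inf_H L .
\]
Up to an isometry, $\eta$ is the whitened variable of \cite{GC}. A MAP point is a global minimizer $\eta^*$ of $L$. One exists when $G$ is continuous, because $H$ embeds compactly in $X$. Comparison with $\eta=0$ gives
\begin{equation}\label{eq:R}
|y-F(\eta^*)|^2+|\eta^*|^2=2V(b,y)\le R^2,\qquad R:=|y-G(b)|.
\end{equation}
The function $V$ is upper semicontinuous, hence Borel.

\subsection{Bayesian optimal experimental design}

Let $\lambda_1\ge\dots\ge\lambda_k$ be the squared singular values of $DF(\eta^*):H\to\bR^k$. They are the leading eigenvalues of the prior-preconditioned Gauss--Newton Hessian. For a rank $r\le k$, the A-, D- and information gain criteria of \cite{GC} are
\begin{equation}\label{eq:criteria}
u_A=\sum_{i=1}^r\frac{\lambda_i}{1+\lambda_i},\qquad
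u_D=\sum_{i=1}^r\log(1+\lambda_i),\qquad
u_{\rm EIG}=u_D-u_A+|\eta^*|^2 .
\end{equation}
For one of these choices of $u$, the OED problem is to maximize $U(\xi)=\bE_{y\sim\pi_b}u$ over a finite set $\Xi$ of designs. Both $G$ and $\pi_b$ depend on $\xi$. We suppress this dependence until Section \ref{sec:crit}.

\subsection{Surrogates and their condition numbers}

A surrogate is any $C^1$ map $\hat F:H\to\bR^k$. Let $\hat L$ be $L$ with $\hat F$ in place of $F$. Given an approximate minimizer $\hat\eta$ of $\hat L$, define $\hat\lambda_i$, $\hat u$ and $\hat U$ from $\hat F$ and $\hat\eta$, with the data still drawn from $\pi_b$. The DINO of \cite{GC} satisfies $\hat F=\hat F\circ P$ for an orthogonal projection $P$. Then $\hat L(P\eta)\le\hat L(\eta)$, so minimizing $\hat L$ on $H$ is the reduced problem solved there.

We call a triple $(\eta^*,\hat F,\hat\eta)$ \emph{$\eps$-accurate} for $(b,y)$ if $\eta^*$ is a MAP point and
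\begin{equation}\label{eq:accurate}
|F-\hat F|\le\eps_1\ \text{ and }\ \|DF-D\hat F\|\le\eps_2\ \text{ on the segment }[\eta^*,\hat\eta],\qquad
\hat L(\hat\eta)\le\inf_H\hat L+\delta,
\end{equation}
with $\eps_1+\eps_2+\sqrt\delta\le\eps$. Up to the noise scaling, the hypotheses of \cite[Theorem 1]{GC} imply \eqref{eq:accurate} with $\delta=0$. The worst MAP error and its data average are
\begin{align*}
\cE(b,y,\eps)&=\sup\{|\hat\eta-\eta^*|:\ (\eta^*,\hat F,\hat\eta)\text{ is $\eps$-accurate for }(b,y)\},\\
\bar\cE_a(b,\eps)&=\int_{\bR^k}e^{a|y|}\,\cE\big(b,y,e^{a|y|}\eps\big)\,\pi_b(y)\,dy,\qquad a\ge0 .
\end{align*}
The case $a=0$ is the plain expectation. A positive $a$ allows the accuracy of the surrogate to deteriorate for large data. The best constants in a linear error bound are
\[
\Theta(b,y)=\sup_{\eps>0}\frac{\cE(b,y,\eps)}{\eps},\qquad
\bar\Theta_a(b)=\sup_{\eps>0}\frac{\bar\cE_a(b,\eps)}{\eps}.
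\]
Integrals and probabilities involving these suprema are understood as outer ones. The proofs provide Borel majorants.

\section{Error analysis}\label{sec:analysis}

We first treat the MAP point, and then the eigenvalues and the optimality criteria.

\subsection{Approximation error of the MAP point}

The phrase ``almost every prior mean'' refers to a centered Gaussian measure $\nu$ on $X$, with Cameron--Martin space $(H_\nu,|\cdot|_\nu)$. Let $\zeta\sim\nu$, and let $\nu_\sigma$ be the law of $\sigma\zeta$ for $0<\sigma\le1$. Fix $\varsigma\ge1$ with $\bE\|\zeta_0\|^2\le\varsigma^2$ and $\bE\|\zeta\|^2\le\varsigma^2$. Then $\|v\|\le\varsigma|v|$ for $v\in H$. By Fernique's theorem, $\bE e^{q\|\zeta_0\|}$ and $\bE e^{q\|\zeta\|}$ are bounded in terms of $q$ and $\varsigma$ alone \cite{Bog}.

\begin{assumption}\label{ass:G}
The map $G$ is twice continuously Fr\'echet differentiable. There are $M\ge1$ and $\kappa\ge0$ such that, for all $m\in X$,
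\[
|G(m)|\le M(1+\|m\|),\qquad \|DG(m)\|+\|D^2G(m)\|\le Me^{\kappa\|m\|}.
\]
\end{assumption}

\begin{assumption}\label{ass:nu}
There are $A_0\ge1$ and $p\ge0$ such that, for every unit vector $v\in H$ and every $\theta\in(0,1]$, some $v'\in H_\nu$ satisfies $\|v-v'\|\le\theta$ and $|v'|_\nu\le A_0\theta^{-p}$.
\end{assumption}

\begin{remark}
Assumption \ref{ass:G} involves no smallness. It holds for the diffusion equation with coefficient $e^m$ in \cite{GC}, with $X$ the space of continuous functions and with local averages of the state as observations. There the maximum principle bounds $G$, and energy estimates for the first two sensitivity equations give the exponential bounds.
\end{remark}

\begin{remark}
Assumption \ref{ass:nu} does not restrict the inverse problem, since $\nu=\mu$ satisfies it with $A_0=1$ and $p=0$. In finite dimensions every nondegenerate $\nu$ is admissible, and ``almost every'' has its Lebesgue meaning. If $X$ is a Hilbert space and $\mu=\mathcal N(0,\mathcal C)$, then $\nu=\mathcal N(0,\mathcal C^2)$ is admissible with $A_0=p=1$: keep the components of $v$ along the eigenvalues of $\mathcal C$ that are at least $\theta^2$. With this choice the perturbed prior is almost surely equivalent to $\mu$, with expected Kullback--Leibler divergence $\frac12\sigma^2\operatorname{tr}\mathcal C$.
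\end{remark}

Fix $B>0$ and $a\ge0$, and let $X_B=\{b\in X:\|b\|\le B\}$. Unless stated otherwise, $C$ denotes constants that depend only on $M,\kappa,\varsigma,k,A_0,p,B,a$. In particular, they do not depend on $\sigma$, on the surrogate, or on the dimension of $X$.

\begin{theorem}\label{thm:map}
Under Assumptions \ref{ass:G} and \ref{ass:nu}, the following bounds hold for all $\sigma\in(0,1]$ and $\tau,\eps>0$.
\begin{itemize}
\item[(i)] For every datum $y$, \ $\nu_\sigma\{b\in X_B:\Theta(b,y)>\tau\}\le \dfrac{Ce^{C|y|}}{\sigma\tau}$.
\item[(ii)] On average over the data, \ $\nu_\sigma\{b\in X_B:\bar\Theta_a(b)>\tau\}\le \dfrac{C}{\sigma\tau}$.
\item[(iii)] On average over the data and the prior mean, \ $\displaystyle\int_{X_B}\bar\cE_a(b,\eps)\,d\nu_\sigma(b)\le \frac{C\eps}{\sigma}$.
\end{itemize}
\end{theorem}

Let $\tau\to\infty$ and then $B\to\infty$. Part (i) gives, for each $y$ and almost every $b$,
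\[
|\eta^*-\hat\eta|\le\Theta(b,y)\,(\eps_1+\eps_2+\sqrt\delta),\qquad\Theta(b,y)<\infty .
\]
This is \eqref{eq:GC} without hypotheses (1)--(3) and without the term $\eps_3$. Part (ii) gives \eqref{eq:intro}. It does not follow by integrating (i); see Proposition \ref{prop:jump}. Taking $\hat F=F$ also shows that the MAP point is unique if $\Theta(b,y)<\infty$, and is unique for almost every $y$ if $\bar\Theta_a(b)<\infty$.

The proof uses three lemmas. The first says that $\hat\eta$ nearly minimizes $L$. The second says that a distant near-minimizer forces $V$ to decrease under a small random change of $b$. The third says that such a decrease is rare. Throughout,
\[
K=K(b,y)=C_0\,e^{C_0(\|b\|+|y|)},
\]
where $C_0\ge1$ is a sufficiently large constant depending only on $M,\kappa,\varsigma$. In particular $R\le K$.

\begin{lemma}\label{lem:gap}
Every $\eps$-accurate triple satisfies $|\hat\eta|\le R+2\eps$. If $\eps\le1$, then also
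\[
L(\hat\eta)-L(\eta^*)\le K\eps\,|\hat\eta-\eta^*|+\eps^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:R} and the triangle inequality in $\bR^k\times H$, we have $2\hat L(\eta^*)\le(R+\eps_1)^2$. Hence $|\hat\eta|^2\le2\hat L(\hat\eta)\le(R+\eps_1)^2+2\delta$, which gives the first claim.

If $\eps\le1$, the segment $[\eta^*,\hat\eta]$ lies in the ball of radius $R+2$ in $H$. On this segment, Assumption \ref{ass:G} gives $|y-\hat F|\le K$ and $\|DF\|\le K$. Therefore
\[
D(L-\hat L)=(y-\hat F)^T(D\hat F-DF)+(F-\hat F)^TDF
\]
has norm at most $K\eps$ there. Integrate along the segment and use $\hat L(\hat\eta)-\hat L(\eta^*)\le\delta\le\eps^2$.
\end{proof}

The Ornstein--Uhlenbeck semigroup
\[
T_tf(b)=\bE f\big(e^{-t}b+\sigma\sqrt{1-e^{-2t}}\,\zeta\big)
\]
is a Markov semigroup that preserves $\nu_\sigma$. With $T_t$ acting on the variable $b$, define
\begin{equation}\label{eq:Q}
c(b,y)=K(b,y)\,(\|b\|+\sigma^2),\qquad Q_t=V-T_tV+t\,c .
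\end{equation}
By Fernique's theorem,
\begin{equation}\label{eq:cint}
\int_X c(b,y)\,d\nu_\sigma(b)\le C\sigma e^{C|y|}.
\end{equation}

\begin{lemma}\label{lem:growth}
For all $b$, $y$ and $t\in(0,1]$ we have $Q_t(b,y)\ge0$. Moreover, if $\eta^*$ is a MAP point, $|\eta|\le R+2$ and $A\ge A_0(2K)^p$, then
\begin{equation}\label{eq:growth}
\frac{\sigma\sqrt t}{3A}\,|\eta-\eta^*|\le L(\eta)-L(\eta^*)+2Q_t(b,y).
\end{equation}
\end{lemma}

\begin{proof}
Put $d=|\eta-\eta^*|$ and $\Delta=L(\eta)-L(\eta^*)$, and choose a unit vector $v\in H$ with $\eta-\eta^*=d\,v$. Assumption \ref{ass:nu} provides $v'\in H_\nu$ with $\|v-v'\|\le1/(2K)$ and $|v'|_\nu\le A$. There is a standard normal variable $g$, jointly Gaussian with $\zeta$, such that
\begin{equation}\label{eq:g}
\bE[g\,\ell(\zeta)]=\ell(v')/A\qquad\text{for all }\ell\in X^*.
\end{equation}
Indeed, the Paley--Wiener variable of $v'/A$ has these covariances and variance at most one, and we add an independent normal variable to reach variance one.

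Let $s=\sigma\sqrt{1-e^{-2t}}$, so that $s\le1$ and $0.86\,\sigma^2t\le s^2\le2\sigma^2t$. Let $b'=e^{-t}b+s\zeta$ and $\Phi(m)=\frac12|y-G(m)|^2$. For $x\in\{\eta^*,\eta\}$, use $x-sgv/A$ as a competitor in the problem with prior mean $b'$. This gives
\[
V(b',y)\le\Phi\big(b+x+s(\zeta-gv/A)-(1-e^{-t})b\big)+\tfrac12|x-sgv/A|^2 .
\]
Let $S$ be the supremum of $\|D\Phi\|+\|D^2\Phi\|$ on the centered ball in $X$ of radius
\[
\rho=2\|b\|+\varsigma(R+2)+\|\zeta\|+\varsigma|g|.
\]
Assumption \ref{ass:G} gives $S\le C_1(1+|y|)e^{C_1\rho}$, with $C_1$ depending only on $M$ and $\kappa$. Remove the term $(1-e^{-t})b$ by the mean value theorem, and then expand $\Phi$ at $b+x$. We obtain
\begin{equation}\label{eq:branch}
V(b',y)\le L(x)+sZ_x+\varrho,
\end{equation}
where
\[
Z_x=D\Phi(b+x)\Big(\zeta-\frac{gv}{A}\Big)-\frac{g\langle x,v\rangle}{A},\qquad
\varrho=tS\|b\|+t\sigma^2S\,(\|\zeta\|+\varsigma|g|)^2+t\sigma^2g^2 .
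\]
The variables $Z_{\eta^*}$ and $Z_\eta$ are centered and jointly Gaussian. By Fernique's theorem and the Cauchy--Schwarz inequality, $\bE\varrho\le t\,c(b,y)$ when $C_0$ is large enough. This choice of $C_0$ does not depend on $A$, $v$ or $v'$.

Set $Z=Z_{\eta^*}-Z_\eta$. The smaller of the two bounds \eqref{eq:branch} is
\[
V(b',y)\le V(b,y)+sZ_{\eta^*}+\varrho-(sZ-\Delta)_+ .
\]
Taking expectations gives $Q_t\ge\bE(sZ-\Delta)_+\ge0$. Restricting this expectation to $\{Z>0\}$ gives
\begin{equation}\label{eq:hinge}
Q_t\ge\frac{s\,(\bE Z^2)^{1/2}}{\sqrt{2\pi}}-\frac{\Delta}{2}.
\end{equation}

It remains to bound the variance of $Z$ from below. For $C_0$ large enough, $\|D\Phi(b+\eta^*)-D\Phi(b+\eta)\|\le Kd$. Hence, by \eqref{eq:g},
\[
(\bE Z^2)^{1/2}\ge\bE[Zg]
=\frac{d+\big(D\Phi(b+\eta^*)-D\Phi(b+\eta)\big)(v'-v)}{A}\ge\frac d{2A}.
\]
Insert this in \eqref{eq:hinge} and use $\sqrt{0.86/(2\pi)}>1/3$.
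\end{proof}

Let $\cT=\{4^{-j}:j=0,1,2,\dots\}$. For $f\ge0$ write $[f]=\sup_{\tau>0}\tau\,\nu_\sigma\{f>\tau\}$, and note that $[f_1+f_2]\le2[f_1]+2[f_2]$. We use Hopf's maximal ergodic theorem \cite[Chapter 1]{Kre}: if $T$ is a Markov operator preserving a probability measure $\gamma$, and $f\in L^1(\gamma)$, then
\[
\gamma\Big\{\sup_{n\ge1}\frac1n\sum_{j=0}^{n-1}T^jf>\tau\Big\}\le\frac{\|f_+\|_1}{\tau}\qquad(\tau>0).
\]

\begin{lemma}\label{lem:max}
Let $W,h\in L^1(\nu_\sigma)$ satisfy $h\ge0$ and $W-T_tW+th\ge0$ for all $t\in\cT$. Then $\Lambda=\sup_{t\in\cT}(W-T_tW+th)/t$ satisfies $[\Lambda]\le4\|h\|_1$.
\end{lemma}

\begin{proof}
Fix $t_0\in\cT$ and put $f=(W-T_{t_0}W)/t_0$. Since $f$ has mean zero and $f\ge-h$, we have $\|f_+\|_1=\|f_-\|_1\le\|h\|_1$. Each $t\in\cT$ with $t\ge t_0$ equals $nt_0$ for an integer $n$, and
\[
\frac{W-T_tW}{t}=\frac1n\sum_{j=0}^{n-1}T_{t_0}^{\,j}f .
\]
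Apply Hopf's theorem and let $t_0\to0$. This gives $[\sup_{t\in\cT}(W-T_tW)_+/t]\le\|h\|_1$. Finally, $[h]\le\|h\|_1$ by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:map}]
\emph{Step 1: a bound at one scale.}
For an integer $n\ge1$ set
\[
K_n=C_0e^{C_0(B+n)},\qquad A_n=A_0(2K_n)^p,\qquad N_n=288A_n^2K_n^2\le Ce^{Cn}.
\]
Given $\eps>0$, put $\alpha=K_n\eps$. Let $t=t(n,\eps)$ be the least element of $\cT$ with $\sigma\sqrt t\ge12A_n\alpha$, or $t=1$ if there is none. Note that $t$ depends on neither $b$ nor $y$. We claim that
\begin{equation}\label{eq:onescale}
\cE(b,y,\eps)\le N_n\,\eps\Big(\frac1\sigma+\frac{Q_t(b,y)}{\sigma^2t}\Big)\qquad\text{for }b\in X_B,\ |y|\le n .
\end{equation}

Take an $\eps$-accurate triple and let $d=|\hat\eta-\eta^*|$. If $12A_n\alpha>\sigma$, then Lemma \ref{lem:gap} gives
\[
d\le2R+2\eps\le24A_nK_n^2\eps/\sigma+2\eps\le N_n\eps/\sigma .
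\]
The same bound is immediate if $d\le\alpha$. In the remaining case $\eps\le1$, $d>\alpha$, and $12A_n\alpha\le\sigma\sqrt t<24A_n\alpha$. Lemma \ref{lem:gap} gives $|\hat\eta|\le R+2$ and
\[
L(\hat\eta)-L(\eta^*)\le2\alpha d\le\frac{\sigma\sqrt t}{6A_n}\,d .
\]
We absorb this term in \eqref{eq:growth} with $A=A_n$, and find
\[
d\le\frac{12A_nQ_t}{\sigma\sqrt t}\le288A_n^2\alpha\,\frac{Q_t}{\sigma^2t}.
\]
This proves \eqref{eq:onescale}.

\emph{Step 2: one datum.}
Fix $y$ and take $n=\lfloor|y|\rfloor+1$. Since $Q_t\ge0$, Lemma \ref{lem:max} applies to $W=V(\cdot,y)$ and $h=c(\cdot,y)$. By \eqref{eq:cint}, $[\Lambda]\le C\sigma e^{C|y|}$. By \eqref{eq:onescale}, $\Theta(\cdot,y)\le N_n(\sigma^{-1}+\sigma^{-2}\Lambda)$ on $X_B$. This proves (i).

\emph{Step 3: the average over the data.}
Here we integrate in $y$ before taking the supremum over scales. For $q>0$ and $b\in X_B$, the inequality $-x^2/2\le q^2/2-qx$ gives
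\begin{equation}\label{eq:density}
\pi_b(y)\le e^{q^2/2}\,\bE\big[e^{q|G(b+\zeta_0)|}\big]\,e^{-q|y|}\le C_qe^{-q|y|}.
\end{equation}
Let $\Omega_n=\{y:n-1\le|y|<n\}$ and
\[
Y_{n,t}(b)=\int_{\Omega_n}\Big(\frac1\sigma+\frac{Q_t(b,y)}{\sigma^2t}\Big)dy,\qquad Y_n=\sup_{t\in\cT}Y_{n,t}.
\]
By Fubini's theorem, Lemma \ref{lem:max} applies to $W=\int_{\Omega_n}V(\cdot,y)\,dy$ and $h=\int_{\Omega_n}c(\cdot,y)\,dy$. Invariance of $\nu_\sigma$ also gives $\int Q_t\,d\nu_\sigma=t\int c\,d\nu_\sigma$. Together with \eqref{eq:cint}, these facts yield
\begin{equation}\label{eq:Y}
[Y_n]+\sup_{t\in\cT}\int_XY_{n,t}\,d\nu_\sigma\le\frac{Ce^{Cn}}{\sigma}.
\end{equation}
The function $\cE$ is nondecreasing in its last argument. Thus \eqref{eq:onescale} and \eqref{eq:density} give, on $X_B$,
\begin{equation}\label{eq:sum}
\bar\cE_a(b,\eps)\le\eps\sum_{n\ge1}w_nY_{n,t_n}(b),\qquad
w_n=C_qe^{-q(n-1)+2an}N_n,\quad t_n=t(n,e^{an}\eps).
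\end{equation}
Neither $N_n$ nor \eqref{eq:Y} involves $q$. We can therefore fix $q$ so large that $w_n$ times the right side of \eqref{eq:Y} is at most $C4^{-n}/\sigma$. Integrating \eqref{eq:sum} now proves (iii). Moreover, $\bar\Theta_a\le\sum_nw_nY_n$ on $X_B$, so
\[
\nu_\sigma\{b\in X_B:\bar\Theta_a(b)>\tau\}\le\sum_{n\ge1}\nu_\sigma\{w_nY_n>2^{-n}\tau\}\le\sum_{n\ge1}\frac{2^nw_n[Y_n]}{\tau}\le\frac C{\sigma\tau}.
\]
This proves (ii).
\end{proof}

\begin{remark}\label{rem:poly}
The constants are polynomial for bounded maps. Suppose that $|G|$, $\|DG\|$ and $\|D^2G\|$ are at most $M$, and take $\nu=\mu$. Then Lemmas \ref{lem:gap} and \ref{lem:growth} hold with $A=1$ and $K=C'M^2\varsigma^2(1+|y|)$, where $C'$ denotes absolute constants. For fixed $y$, Step 1 gives \eqref{eq:onescale} on all of $X$, with $288K^2$ in place of $N_n$. Also $\int c\,d\nu_\sigma\le2K\varsigma\sigma$. Hence (i) holds on $X$ with the bound $C'K^3\varsigma/(\sigma\tau)$.

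For (iii), condition on $b+\zeta_0$ and $z$, which determine $y$. The conditional law of $b$ is a translate of $\nu_{\sigma/\sqrt{1+\sigma^2}}$, and the bounds on $G$ are translation invariant. Integrating \eqref{eq:onescale} under this law and then averaging gives
\[
\int_X\bar\cE_0(b,\eps)\,d\nu_\sigma(b)\le C'M^6\varsigma^7(M+\sqrt k)^3\,\frac{\eps}{\sigma}.
\]
\end{remark}

\subsection{Approximation error at a prescribed prior mean}

The observation noise is itself a Gaussian perturbation of the objective. It controls the error in the predicted observations. A growth condition modulo the observations is therefore enough to dispense with the perturbation of $b$.

\begin{theorem}\label{thm:fixed}
Let Assumption \ref{ass:G} hold and fix $b\in X_B$. Suppose that there is $M_1\ge1$ such that, for almost every $y$, every MAP point $\eta^*$ and every $|\eta|\le R+2$,
\begin{equation}\label{eq:modulo}
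|\eta-\eta^*|^2\le M_1e^{M_1|y|}\Big(L(\eta)-L(\eta^*)+|F(\eta)-F(\eta^*)|^2\Big).
\end{equation}
Then $\bar\Theta_a(b)\le C$, where $C$ depends only on $M,\kappa,\varsigma,k,B,a,M_1$.
\end{theorem}

\begin{proof}
For $s\in(0,1]$ and $z\sim\mathcal N(0,I_k)$ put
\[
\tilde Q_s(y)=V(b,y)-\bE V(b,y+sz)+ks^2/2 .
\]
Every $x\in H$ satisfies $V(b,y+sz)\le L(x)+s\,z\cdot(y-F(x))+s^2|z|^2/2$. We argue as for \eqref{eq:hinge}, with $Z=z\cdot(F(\eta)-F(\eta^*))$. Since $\sqrt{2/\pi}>3/4$, this gives $\tilde Q_s\ge0$ and
\begin{equation}\label{eq:datagrowth}
\tfrac34s\,|F(\eta)-F(\eta^*)|\le L(\eta)-L(\eta^*)+2\tilde Q_s(y).
\end{equation}

Let $|y|\le n$, and set $J_n=M_1e^{M_1n}$, $\alpha=K_n\eps$ and $s=\min\{1,8\sqrt{J_n}\,\alpha\}$. For an $\eps$-accurate triple write $d=|\hat\eta-\eta^*|$ and $f=|F(\hat\eta)-F(\eta^*)|$. If $8\sqrt{J_n}\,\alpha>1$ or $d\le\alpha$, then $d\le Ce^{Cn}\eps$, as in Step 1 above. Otherwise $L(\hat\eta)-L(\eta^*)\le2\alpha d$ by Lemma \ref{lem:gap}. Then \eqref{eq:modulo} and \eqref{eq:datagrowth} give, respectively,
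\[
d\le2J_n\alpha+\sqrt{J_n}\,f,\qquad \sqrt{J_n}\,f\le\frac d3+\frac{\tilde Q_s}{3\alpha}.
\]
Hence $d\le J_n\alpha\,(3+32\tilde Q_s/s^2)$. In all cases,
\begin{equation}\label{eq:fixedscale}
\cE(b,y,\eps)\le Ce^{Cn}\eps\,\big(1+\tilde Q_s(y)/s^2\big)\qquad\text{for almost every }|y|\le n .
\end{equation}

Choose a smooth $\chi:\bR^k\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two. Let $\chi_n=\chi(\cdot/n)$. By symmetry of the Gaussian kernel and the heat equation,
\[
\int\chi_n\tilde Q_s\,dy=-\frac12\int_0^{s^2}\!\!\int\operatorname{tr}D^2\chi_n(y)\;\bE V(b,y+\sqrt t\,z)\,dy\,dt+\frac{ks^2}2\int\chi_n\,dy .
\]
Since $0\le V(b,y)\le C(1+|y|^2)$, the right side is at most $Cn^{k+2}s^2$. Thus \eqref{eq:fixedscale} gives $\int_{\Omega_n}\cE(b,y,\eps)\,dy\le Ce^{Cn}\eps$ for every $\eps>0$. Replace $\eps$ by $e^{an}\eps$ and sum over $n$, using \eqref{eq:density} with $q$ large.
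\end{proof}

\begin{remark}
Condition \eqref{eq:modulo} holds under uniform strong convexity. It also holds under the tangential cone condition (compare \cite{HNS})
\[
|F(\eta')-F(\eta)-DF(\eta)(\eta'-\eta)|\le\gamma_\rho\,|\eta'-\eta|\,|F(\eta')-F(\eta)|\qquad(|\eta|,|\eta'|\le\rho),
\]
where $\gamma_\rho$ grows at most exponentially in $\rho$ and need not be small. To see this, let $d=|\eta-\eta^*|$ and $f=|F(\eta)-F(\eta^*)|$. Stationarity of $\eta^*$ gives
\[
L(\eta)-L(\eta^*)=\tfrac12d^2+\tfrac12f^2-(y-F(\eta^*))\cdot\big(F(\eta)-F(\eta^*)-DF(\eta^*)(\eta-\eta^*)\big).
\]
The last term is at most $R\gamma_{R+2}df\le d^2/4+R^2\gamma_{R+2}^2f^2$ in absolute value, and \eqref{eq:modulo} follows. For example, this covers every prior mean when $G=\Psi\circ\mathcal B$, with $\mathcal B$ bounded and linear, and $\Psi$ a bi-Lipschitz $C^2$ map with bounded second derivative. Such objectives can have several global minimizers.
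\end{remark}

\subsection{Approximation error of the eigenvalues}

Once the MAP point is controlled, the eigenvalues are handled by Weyl's inequality, as in \cite[Theorem 2]{GC}.

\begin{theorem}\label{thm:eig}
Let Assumption \ref{ass:G} hold, and let $b\in X_B$ and $0<\eps\le1$. Every $\eps$-accurate triple satisfies
\[
\max_{i\le k}|\lambda_i-\hat\lambda_i|\le Ce^{C|y|}\big(\cE(b,y,\eps)+\eps\big)\le Ce^{C|y|}\big(1+\Theta(b,y)\big)\,\eps .
\]
\end{theorem}

\begin{proof}
Both $\eta^*$ and $\hat\eta$ lie in the ball of radius $R+2$, where $\|DF\|+\|D^2F\|\le Ce^{C|y|}$. Weyl's inequality for singular values gives
\[
\big|\lambda_i^{1/2}-\hat\lambda_i^{1/2}\big|\le\|DF(\eta^*)-D\hat F(\hat\eta)\|\le Ce^{C|y|}|\eta^*-\hat\eta|+\eps .
\]
Multiply by $\lambda_i^{1/2}+\hat\lambda_i^{1/2}\le Ce^{C|y|}$.
\end{proof}

\subsection{Approximation error of the optimality criteria}\label{sec:crit}

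\begin{theorem}\label{thm:crit}
Let Assumption \ref{ass:G} hold. There are $a'\ge a$ and $C$, depending only on $M,\kappa,\varsigma,k,B,a$, with the following property. Let $b\in X_B$ and $0<\eps\le1$. Let $\eta^*(y)$ and $\hat\eta(y)$ be measurable, and let $(\eta^*(y),\hat F,\hat\eta(y))$ be $e^{a|y|}\eps$-accurate for almost every $y$. Then each criterion in \eqref{eq:criteria} satisfies
\begin{equation}\label{eq:crit}
|U-\hat U|\le\bE_{y\sim\pi_b}|u-\hat u|\le C\big(1+\bar\Theta_{a'}(b)\big)\,\eps .
\end{equation}
If these hypotheses hold for all designs $\xi\in\Xi$, then every maximizer $\hat\xi$ of $\hat U$ satisfies
\begin{equation}\label{eq:regret}
\max_{\xi\in\Xi}U(\xi)-U(\hat\xi)\le2C\Big(1+\max_{\xi\in\Xi}\bar\Theta^{\,\xi}_{a'}(b)\Big)\,\eps .
\end{equation}
Under Assumption \ref{ass:nu}, the factors multiplying $\eps$ are finite for $\nu_\sigma$-almost every $b\in X_B$.
\end{theorem}

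\begin{proof}
Put $\eps_y=e^{a|y|}\eps$. Suppose first that $\eps_y\le1$. The functions $\lambda/(1+\lambda)$ and $\log(1+\lambda)$ are $1$-Lipschitz on $[0,\infty)$, and $\big||\eta^*|^2-|\hat\eta|^2\big|\le(2R+2)|\eta^*-\hat\eta|$. Theorem \ref{thm:eig} therefore gives
\begin{equation}\label{eq:upoint}
|u-\hat u|\le Ce^{C|y|}\big(\cE(b,y,\eps_y)+\eps_y\big).
\end{equation}
Suppose next that $\eps_y>1$. We still have $|\hat\eta|\le R+2e^{a|y|}$ and $\hat\lambda_1^{1/2}\le\varsigma Me^{\kappa\|b+\hat\eta\|}+e^{a|y|}$. The criteria grow at most logarithmically in the eigenvalues, so $|u|+|\hat u|\le Ce^{C|y|}$. Thus \eqref{eq:upoint} holds in this case too.

Integrating \eqref{eq:upoint} and using \eqref{eq:density} proves \eqref{eq:crit} for $a'$ large enough. Applying \eqref{eq:crit} at $\hat\xi$ and at a maximizer of $U$ proves \eqref{eq:regret}. The last claim follows from Theorem \ref{thm:map}(ii), since $\Xi$ is finite.
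\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

In the following examples $X=H=\bR^k$ and $\mu=\nu=\mathcal N(0,I_k)$. Assumptions \ref{ass:G} and \ref{ass:nu} hold in each of them.

\subsection{Dependence on the perturbation}

All three bounds of Theorem \ref{thm:map} have the correct order in $\sigma$, $\tau$ and $\eps$.

\begin{proposition}
Let $k=1$, $G(m)=\cos m$ and $B=1/2$. There is $c_*>0$ such that, for $\sigma\in(0,1]$, $\tau\ge1/\sigma$ and $y\le-8$, the left sides of Theorem \ref{thm:map}(i) and (ii) are at least $c_*/(\sigma\tau)$. For $\eps\le\sigma$, the left side of (iii) is at least $c_*\eps/\sigma$.
\end{proposition}

\begin{proof}
Let $|b|\le1/2$ and $y\le-8$. For $|\eta|\le1$ we have $\cos(b+\eta)>0$, so $L(\eta)>y^2/2$. On the other hand,
\[
L(\pi-b)=\tfrac12(|y|-1)^2+\tfrac12(\pi-b)^2<y^2/2 .
\]
Hence $|\eta^*|>1$. The surrogate $\hat F(\eta)=F(-\eta)$ has the MAP point $-\eta^*$, and $\hat F(\eta)-F(\eta)=2\sin b\,\sin\eta$. Thus $\cE(b,y,\eps)\ge2$ whenever $\eps\ge4|b|$.

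The event $\{y\le-8\}$ has probability at least $p_0=\mathbb P(z\le-9)>0$. It follows that $\Theta(b,y)\ge1/(2|b|)$, that $\bar\Theta_a(b)\ge p_0/(2|b|)$, and that $\bar\cE_a(b,\eps)\ge2p_0$ for $|b|\le\eps/4$. Finally, $\nu_\sigma\{|b|<x\}\ge x/(3\sigma)$ for $0<x\le\sigma$.
\end{proof}

\subsection{Integrability over the data}

The next example shows that the averaged bound cannot be obtained by integrating a pointwise linear bound that is uniform over surrogates. It also shows that the linear rate holds for the first moment only.

\begin{proposition}\label{prop:jump}
Let $k=1$ and $G(m)=2m+\sin m$. For every $b$ we have $\bar\Theta_a(b)<\infty$, whereas $\bE_{y\sim\pi_b}\Theta(b,y)=\infty$. Moreover, for every $q\ge1$ there is $c_*>0$ such that $\big(\bE_{y\sim\pi_b}\cE(b,y,\eps)^q\big)^{1/q}\ge c_*\eps^{1/q}$ for $0<\eps\le1$.
\end{proposition}

\begin{proof}
Since $F'\ge1$, condition \eqref{eq:modulo} holds, and Theorem \ref{thm:fixed} gives the first claim.

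At a MAP point the first- and second-order conditions read
\[
y=F(\eta)+\frac{\eta}{F'(\eta)},\qquad 1+F'(\eta)^2-\frac{\eta F''(\eta)}{F'(\eta)}\ge0 .
\]
Where $\sin(b+\eta)=-1$, the second expression equals $5-\eta/2$. Hence some bounded open interval $I$ contains no MAP point for any datum. The first condition shows that MAP points tend to $\pm\infty$ as $y\to\pm\infty$. If $\eta$ and $\eta'$ are MAP points for $y<y'$, adding the two minimality inequalities gives $(y'-y)(F(\eta')-F(\eta))\ge0$, so $\eta\le\eta'$. There is therefore $y_0$ such that all MAP points lie below $I$ for $y<y_0$, and above $I$ for $y>y_0$.

The MAP points of the surrogate $\hat F=F+\eps$ at $y$ are the exact MAP points at $y-\eps$. Thus $\cE(b,y,\eps)\ge|I|$ for $y_0<y<y_0+\eps$, and $\Theta(b,y)\ge|I|/(y-y_0)$ for $y>y_0$. The remaining claims follow because $\pi_b$ is positive and continuous.
\end{proof}

\subsection{Exceptional prior means}

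One might hope that competing MAP points have equal criteria for almost every datum, so that the expected criteria are always stable. This already fails with two sensors.

\begin{proposition}\label{prop:exception}
Let $k=r=2$ and $b=0$. There is a smooth map $G$, equal to the identity outside a compact set, with the following property. For each criterion in \eqref{eq:criteria} there are surrogates $\hat F_\beta$, $\beta\in\bR$, with $\|\hat F_\beta-F\|_{C^1(\bR^2)}=O(|\beta|)$, whose expected criteria, evaluated at exact global minimizers, satisfy
\[
\lim_{\beta\downarrow0}\big(\hat U_\beta-\hat U_{-\beta}\big)>0 .
\]
\end{proposition}

\begin{proof}
Identify $\bR^2$ with $\mathbb C$. Take $\chi\in C_c^\infty(0,\infty)$ equal to one on $[1,2]$, and set
\[
G(\rho e^{i\varphi})=\rho\,e^{i(\varphi+2\chi(\rho)\sin\varphi)} .
\]
This map is onto and preserves the norm. Hence $L(\eta)=|G(\eta)-y/2|^2+|y|^2/4$, and the set of MAP points is $\mathcal M_y=G^{-1}(y/2)$. All its elements have norm $|y|/2$. For $1<\rho<2$, the squared singular values of $DG$ are $1$ and $(1+2\cos\varphi)^2$.

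Let $\psi(\eta)$ be the eigenvalue part of the criterion ($u_A$, $u_D$ or $u_D-u_A$) evaluated at the Jacobian $DG(\eta)$, minus its value at the identity matrix. Then $\psi$ is smooth and compactly supported. Let $x\in(\pi/2,\pi)$ solve $x=2\sin x$. For $y=-3$, the set $\mathcal M_y$ contains the points with $\rho=3/2$ and $\varphi\in\{\pi,\pi+x\}$. At these points $1+2\cos\varphi$ equals $-1$ and $1-2\cos x>1$, respectively. Both are regular points of $G$. The values of $\psi$ at them differ, because each of the three eigenvalue parts is strictly increasing in each eigenvalue. By the inverse function theorem, $\max_{\mathcal M_y}\psi>\min_{\mathcal M_y}\psi$ for all $y$ near $-3$.

Define $\hat F_\beta=(1+\beta\psi)G$. For fixed $y\ne0$, uniformly in $\eta$,
\[
\hat L_\beta=L-\beta h+O(\beta^2),\qquad h=\psi\,G\cdot(y-G),
\]
and $h=\psi|y|^2/4$ on $\mathcal M_y$. The minimizers $\hat\eta_\beta$ satisfy $|\hat\eta_\beta|\le|y|$, and their limit points as $\beta\to0$ lie in $\mathcal M_y$. For every $\eta^*\in\mathcal M_y$, the inequalities $\hat L_\beta(\hat\eta_\beta)\le\hat L_\beta(\eta^*)$ and $L(\hat\eta_\beta)\ge L(\eta^*)$ give
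\[
\beta h(\hat\eta_\beta)\ge\beta h(\eta^*)-O(\beta^2).
\]
So the limit points maximize $\psi$ on $\mathcal M_y$ as $\beta\downarrow0$, and minimize it as $\beta\uparrow0$. Since $D\hat F_\beta\to DG$ uniformly, dominated convergence yields
\[
\lim_{\beta\downarrow0}\big(\hat U_\beta-\hat U_{-\beta}\big)=\bE_{y\sim\pi_0}\Big[\max_{\mathcal M_y}\psi-\min_{\mathcal M_y}\psi\Big]>0 .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For almost every prior mean, accuracy of a surrogate and of its Jacobian is enough for a linear error bound on the MAP point. No proximity, nondegeneracy or projection hypothesis is needed. The same rate holds on average over the data, and hence for the expected optimality criteria and the selected design. The distribution of the constant obeys a sharp tail bound that does not depend on the parameter dimension.

Three limitations remain. The results concern global minimizers, up to the tolerance $\delta$, and do not show that a local optimizer finds them. The accuracy hypothesis \eqref{eq:accurate} is pointwise, like A2 in \cite{GC}, and is not deduced from a mean-square training error. Finally, outside the setting of Remark \ref{rem:poly}, we have not tracked the dependence of the constants on the noise level or on the number of sensors.

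\end{document}
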